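# Separable Expansions from a Single Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated separable expansions give parsimonious nonparametric covariance estimators, but their theory relies on independent replicates. We show that replication is unnecessary once the domain is a product of at least three factors. Consider one Gaussian array on a $K\times K\times K$ grid, whose covariance is arbitrary apart from a bound on its operator norm. For any fixed $R$ and $\varepsilon>0$, we construct in polynomial time a positive semi-definite estimator whose normalised Hilbert–Schmidt error is within $\varepsilon$ of that of the best $R$-term separable approximation. No stationarity, smoothness, sparsity or spectral gap is assumed. On grids of general shape, this is possible exactly when the number of scalar measurements is of larger order than the square of the longest side. It is impossible for a single surface. If the covariance has finitely many terms and its scores are not negligible, power iteration then attains the minimax rate. A lower bound for low-degree polynomials indicates that a single array lies at the computational threshold of the problem.

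## 1 Introduction

We study nonparametric estimation of the covariance $C$ of a random field recorded on a product grid of size $K_1\times\cdots\times K_d$. Examples are a brain volume, a volume followed over time, or an atmospheric variable indexed by longitude, latitude and time. The number $P=K_1\cdots K_d$ of grid points is very large, while the number $N$ of independent replicates is small. Often $N=1$.

The usual remedy is separability, $C=A_1\otimes\cdots\otimes A_d$. A separable covariance can be learned from very few arrays, because each array contains many fibres that carry information about the same factor. The assumption is restrictive, however. For surfaces ($d=2$), Masak, Sarkar and Panaretos (2020) replace it by a truncation of the *separable expansion*

$$
C=\sum_{r\ge 1}\sigma_r\,A_{r1}\otimes\cdots\otimes A_{rd},\tag{1.1}
$$

which every covariance possesses. They compute the leading terms by power iteration with partial inner products, an operation they also define for more than two factors. Their error bound is a truncation bias plus a term of order $N^{-1/2}$. Their aim is to leave separability without losing its advantages, and this raises the question we address: *can the expansion be estimated efficiently when there are no replicates?*

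Take equal sides $K$ and a well-conditioned $C$ of operator norm one, so that its Hilbert–Schmidt norm is of order $\sqrt P$. An $R$-term expansion has about $RK^2$ parameters and one array has $K^d$ entries, so a count of parameters suggests that $d\ge3$ should suffice.

The difficulty is computational. For $d\ge3$, fitting even one term of (1.1) is NP-hard in the worst case (Hillar and Lim, 2013). In the analogous problem with independent noise, known as tensor PCA, efficient methods need a signal of order $(K^2)^{d/4}/\sqrt N=\sqrt{P/N}$. At $N=1$ this is the size of the entire covariance. A bound of that order says nothing if it carries a logarithm, or even a large constant. Moreover, our noise is far from independent: its $P^2$ entries are quadratic functions of $P$ variables whose covariance is the unknown.

Earlier results at such sample sizes concern special models. For separable covariances, Franks et al. (2021) analyse the maximum likelihood estimator when $N\gtrsim K^{3-d}$; see also He and Cheng (2026), and McCormack and Hoff (2023) for partial traces. Zhou (2014) treats a single matrix under sparsity. Sums of separable terms are studied for $d=2$ by Tsiligkaridis and Hero (2013) and Puchkin and Rakhuba (2024).

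The closest work is that of Patarusau et al. (2025), who give a polynomial-time estimator for $d=3$ under a distributional assumption weaker than ours. In the setting above, their theorem needs $N\gtrsim K^4$ replicates and scores of order at least $K^2/\sqrt N$. They identify $K^{3/2}/\sqrt N$ as the natural threshold for the scores and leave its attainment open.

For tensor PCA itself, see Hopkins, Shi and Steurer (2015), Bhattiprolu, Guruswami and Lee (2017), and Wein, El Alaoui and Moore (2019). Kothari and Xu (2025) and Li (2025) showed that, with independent noise, any fixed fraction of the threshold can be reached in polynomial time.

Our contributions are as follows.

1. For every $d\ge3$, $N\ge1$ and $\varepsilon>0$, we give a polynomial-time estimator whose error is the truncation bias plus $\varepsilon\sqrt{P/N}$ plus a term of minimax order (Theorem 1). The covariance need not be close to any model. The bound depends on effective rather than actual grid sizes, so it also covers smooth fields on fine grids.

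2. We determine how much data is needed. The normalised error can be brought arbitrarily close to the bias if and only if $NP/\max_iK_i^2\to\infty$, and then this can be done in polynomial time (Corollary 1 and Theorem 3). One volume suffices, whereas one surface never does.

3. For finite expansions whose scores exceed any fixed multiple of $\sqrt{P/N}$, we attain the minimax rate in polynomial time (Theorem 2). For Gaussian data with $d=3$, this lowers the number of replicates from order $K^4$ to one, and reaches the threshold left open by Patarusau et al.

4. We show that polynomials of degree $o(\varepsilon^{-4/(d-2)})$ cannot even detect a separable term of size $\varepsilon\sqrt{P/N}$ (Theorem 4). For $d=3$, this matches the exponent $\varepsilon^{-4}$ in our running time.

These results concern what is possible in polynomial time. The exponent is large, and we do not propose the estimator for practical use. All proofs are in the appendices.

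## 2 Mathematical Background

Let $K_i\ge2$ and $\mathcal H=\mathbb R^{K_1}\otimes\cdots\otimes\mathbb R^{K_d}$. Write $\mathcal S_i$ for the space of all linear operators on $\mathbb R^{K_i}$, so that $\mathcal S=\mathcal S_1\otimes\cdots\otimes\mathcal S_d$ is the space of operators on $\mathcal H$. These spaces carry the Hilbert–Schmidt inner product and its norm $\|\cdot\|_2$. The operator norm is $\|\cdot\|_\infty$. An operator is *separable* if it equals $A_1\otimes\cdots\otimes A_d$ with $A_i\in\mathcal S_i$. The letter $c$ denotes positive constants depending only on $d$, and $c_R$ denotes constants depending only on $d$ and $R$.

The data are independent arrays $X_1,\dots,X_N\sim\mathcal N(0,C)$ in $\mathcal H$, and $\widehat C_N=N^{-1}\sum_nX_nX_n^\top$. Our only assumption on $C$ is an upper bound.

**Definition 1.** The covariance $C$ has *effective sides* $k_1,\dots,k_d\ge1$ if

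$$
C\preceq\Sigma:=\Sigma_1\otimes\cdots\otimes\Sigma_d\quad\text{for some } 0\preceq\Sigma_i\preceq I\text{ with }\operatorname{tr}\Sigma_i\le k_i .
$$

We write $V=k_1\cdots k_d$ and $k=\max_ik_i$.

Every covariance with $\|C\|_\infty\le1$ has effective sides $k_i=K_i$, and then $V=P$. The estimator uses the numbers $k_i$ and this normalisation of scale, but not the operators $\Sigma_i$. Since $\|C\|_2^2\le\|C\|_\infty\operatorname{tr}C\le V$, errors should be compared with $\sqrt V$.

**Example 1.** On a periodic grid, consider the Matérn-type covariance with range $1/m\le1$, smoothness $\nu>0$, and eigenvalues $(1+|\omega|^2/m^2)^{-\nu-d/2}$ at integer frequencies $\omega$. These eigenvalues are at most $\prod_i(1+\omega_i^2/m^2)^{-1/2-\nu/d}$. Hence every covariance that it dominates, stationary or not, has effective sides $O(m)$, however fine the grid.

## 3 Methodology

### 3.1 The Separable Expansion over Several Factors

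Let $\mathcal S_{-i}=\bigotimes_{j\ne i}\mathcal S_j$. The partial inner product with $G\in\mathcal S$ is the map $G_{(i)}:\mathcal S_{-i}\to\mathcal S_i$ defined by

$$
\langle A,G_{(i)}B\rangle=\langle G,A\otimes B\rangle ,
$$

with $A$ placed in position $i$. Its singular value decomposition is the two-factor separable expansion of $G$ between factor $i$ and the rest. We call the singular values of the maps $G_{(i)}$ the *scores* of $G$, and their ranks $R_1,\dots,R_d$ the *ranks* of $G$.

Let $\mathcal T_R$ be the closed set of operators whose ranks are all at most $R$. It contains every sum of $R$ separable operators, and every tensor train with bond dimensions at most $\sqrt R$. We define the truncation bias by

$$
b_R(C)=\min_{G\in\mathcal T_R}\|C-G\|_2 .
$$

It is no larger than the error of any $R$-term separable approximation.

An element $G\in\mathcal T_R$ lies in the tensor product of the ranges of the $G_{(i)}$. Expanding it in orthonormal bases of the last $d-1$ ranges gives a sum of at most $R^{d-1}$ mutually orthogonal separable terms. By the Cauchy–Schwarz inequality,

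$$
|\langle S,G\rangle|\le R^{(d-1)/2}\,\|S\|_{\rm sep}\,\|G\|_2,\qquad
\|S\|_{\rm sep}:=\max_{\|A_i\|_2=1}\langle S,A_1\otimes\cdots\otimes A_d\rangle .\tag{3.1}
$$

For $d=2$, $\|S\|_{\rm sep}$ is the leading score of $S$.

Finally, let $Q_i$ project onto the $R$ leading left singular vectors of $S_{(i)}$, and put $\Pi_RS=(Q_1\otimes\cdots\otimes Q_d)S\in\mathcal T_R$. The squared error of this truncation is at most the sum of all discarded squared scores (De Lathauwer, De Moor and Vandewalle, 2000). The Eckart–Young theorem therefore gives

$$
\|S-\Pi_RS\|_2\le\sqrt d\,\min_{G\in\mathcal T_R}\|S-G\|_2 .\tag{3.2}
$$

### 3.2 A Computable Bound on the Leading Score

We replace $\|\cdot\|_{\rm sep}$ by its sum-of-squares relaxation. Barak and Moitra (2016) used relaxed norms of this kind for tensor completion.

**Definition 2.** A *pseudo-expectation of level $\ell$* is a linear functional $\widetilde{\mathbb E}$ on the polynomials of degree at most $2d(\ell+1)$ in the entries of $A_1,\dots,A_d$, such that

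$$
\widetilde{\mathbb E}\,1=1,\qquad \widetilde{\mathbb E}f^2\ge0,\qquad \widetilde{\mathbb E}\big[(\|A_i\|_2^2-1)f\big]=0
$$

whenever the degrees permit. We set

$$
\|S\|_{(\ell)}=\max_{\widetilde{\mathbb E}}\ \widetilde{\mathbb E}\,\langle S,A_1\otimes\cdots\otimes A_d\rangle .
$$

Evaluations at unit matrices are pseudo-expectations, and every pseudo-expectation satisfies the Cauchy–Schwarz inequality. Hence $\|\cdot\|_{(\ell)}$ is a norm, and

$$
P^{-1}\|S\|_2\le\|S\|_{\rm sep}\le\|S\|_{(\ell)}\le\|S\|_2 .\tag{3.3}
$$

Given $0<\varepsilon\le1/2$, we use the parameters

$$
\ell=\begin{cases}\lceil\varepsilon^{-4}\rceil,&d=3,\\ \lceil\varepsilon^{-10}\rceil,&d\ge4,\end{cases}
\qquad\qquad
\lambda=c_0\,\frac{\varepsilon\sqrt V+\varepsilon^{-3}k}{\sqrt N}.\tag{3.4}
$$

The following proposition is the main technical result.

**Proposition 1.** *For each $d\ge3$ there is $c_0\ge1$ with the following property. If $C$ has effective sides $k_1,\dots,k_d$ and $k\ge\lceil\ell\log P\rceil^4$, then for every $N\ge1$ the event*

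$$
\Omega=\big\{\|\widehat C_N-C\|_{(\ell)}\le\lambda\big\}
$$

*has probability at least $1-P^{-2\ell}$.*

The proof has three steps. First, convexity of the norm lets us replace $XX^\top-C$ by $gg'^\top$, where $g$ and $g'$ are independent with the separable covariance $\Sigma$. This removes the unknown $C$.

Second, we bound the relaxed norm using an operator $\sum_\beta M_\beta(g)\otimes M_\beta(g')$ that acts on $\ell$ copies of one of the factors. This is a symmetric extension in the sense of Doherty, Parrilo and Spedalieri (2004). Lancien (2016) studied such extensions for random matrices.

Third, a positivity argument reduces this operator to $\sum_\beta M_\beta(g)$, which involves only one array. There the averaging over copies gains a power of $\ell$ without any logarithmic loss.

### 3.3 Estimation

By Proposition 1, the closed convex set

$$
\mathcal C=\big\{H\succeq0:\ \|\widehat C_N-H\|_{(\ell)}\le\lambda\big\}
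$$

is a confidence region for $C$. Our estimator alternates between projection onto this region and truncation.

> **Algorithm 1.** Set $H_0=0$. For $j=1,\dots,\lceil\log_2(\sqrt N/\varepsilon)\rceil$, let $H_j$ be the element of $\mathcal C$ closest to $\Pi_RH_{j-1}$ in $\|\cdot\|_2$. Return the last iterate as $\widehat C$.

The estimator $\widehat C$ is positive semi-definite. Its truncation $\Pi_R\widehat C$ is a sum of at most $R^{d-1}$ separable terms.

**Remark 1.** The norm $\|\cdot\|_{(\ell)}$ is the value of a semidefinite program of size $P^{c\ell}$. Its feasible set is bounded, and the uniform distribution on the product of spheres provides a relative interior point. By (3.3), $\mathcal C$ lies within distance $P\lambda$ of $\widehat C_N$. It contains all symmetric operators within distance $r=\lambda/(2\sqrt P)$ of $\widehat C_N+rI$. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) therefore computes each projection in time polynomial in $P^\ell$ and the number of digits required. We disregard rounding errors below.

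The estimator can be refined by power iteration with partial inner products. For several factors this is higher-order orthogonal iteration, analysed under independent noise by Zhang and Xia (2018). Write $Q_{-i}=\bigotimes_{j\ne i}Q_j$.

> **Algorithm 2.** Given ranks $R_1,\dots,R_d\le R$, let $Q_i$ project onto the $R_i$ leading left singular vectors of $\widehat C_{(i)}$. Repeat $\lceil d\log_2k\rceil$ times: replace all the $Q_i$ simultaneously by the projections onto the $R_i$ leading left singular vectors of $(\widehat C_N)_{(i)}Q_{-i}$. Return $\widetilde C=(Q_1\otimes\cdots\otimes Q_d)\widehat C_N$.

## 4 Asymptotic Theory

### 4.1 Arbitrary Covariances

Our main theorem splits the error into a bias and a stochastic term that is small already at $N=1$.

**Theorem 1.** *Let $d\ge3$, $R\ge1$, $N\ge1$ and $0<\varepsilon\le1/2$. Let $C$ be any covariance with effective sides $k_1,\dots,k_d$, where $k\ge\lceil\ell\log P\rceil^4$. Then on $\Omega$, and so with probability at least $1-P^{-2\ell}$,*

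$$
\|\widehat C-C\|_2\le b_R(C)+c\,R^{(d-1)/2}\,\frac{\varepsilon\sqrt V+\varepsilon^{-3}k}{\sqrt N}.
$$

*The same bound holds for $\Pi_R\widehat C$, with $b_R(C)$ multiplied by $1+2\sqrt d$.*

Unlike the bounds of Masak et al. and Patarusau et al., this one involves no condition on the scores. Together with Theorem 3 below, it determines the amount of data needed.

**Corollary 1.** *Fix $d\ge3$ and $R\ge1$, and consider grids with $K=\max_iK_i\to\infty$. If $NP/K^2\to\infty$, then for every $\eta>0$ there is a polynomial-time estimator such that*

$$
\sup_{\|C\|_\infty\le1}\mathbb P\Big\{\|\widehat C-C\|_2>b_R(C)+\eta\sqrt P\Big\}\to0 .\tag{4.1}
$$

*This holds in particular for $N=1$ on grids with equal sides. If $NP/K^2$ does not tend to infinity, then for some $\eta>0$ no estimator satisfies (4.1).*

Letting $\eta\to0$ slowly gives an excess error $o_{\mathbb P}(\sqrt P)$, with a running time whose exponent grows as slowly as we wish.

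### 4.2 Covariances with Non-negligible Scores

When the retained scores exceed a constant multiple of $\lambda$ and of the bias, power iteration removes the term $\varepsilon\sqrt{V/N}$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $G\in\mathcal T_R$ be a fixed nonzero operator with ranks $R_1,\dots,R_d$, and put $b=\|C-G\|_2$. There is a constant $c_R$ such that, if all nonzero scores of $G$ are at least $c_R(b+\lambda)$, then*

$$
\mathbb E\big[\|\widetilde C-C\|_2^2\,\mathbf 1_\Omega\big]\le c_R\Big(b^2+\frac{k^2}{N}\Big).
$$

**Corollary 2.** *Fix $d\ge3$, $R\ge1$ and $\theta>0$, and let all sides equal $K\to\infty$. Suppose that $C\in\mathcal T_R$ has known ranks, that $\|C\|_\infty\le1$, and that its nonzero scores are at least $\theta\sqrt P$. Then from a single observation, and in polynomial time,*

$$
\|\widetilde C-C\|_2\big/\|C\|_2=O_{\mathbb P}\big(K^{1-d/2}\big).
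$$

Theorems 1 and 2 also hold for linear processes with independent sub-Gaussian innovations; see Remark A.1.

### 4.3 Lower Bounds

The first lower bound is a standard application of Fano's inequality.

**Theorem 3.** *Let $d\ge2$, and let $K=\max_iK_i$ exceed an absolute constant. For every estimator $\widehat C$ there is a separable $C$ with $I/4\preceq C\preceq3I/4$ such that, with probability at least $1/2$,*

$$
\|\widehat C-C\|_2\ge c\min\big\{\sqrt P,\ K/\sqrt N\big\}.
$$

The only nonzero score of such a $C$ is at least $\sqrt P/4$, so the rate in Corollary 2 is minimax for $\theta\le1/4$. For $d=2$ we always have $K\ge\sqrt P$. Thus surfaces require $N\to\infty$ even under exact separability.

The second lower bound concerns the term $\varepsilon\sqrt{P/N}$. Let the $K_i$ be even, and let $\mathbb P_0$ be the law of the sample when $C=I/2$. For $0<\theta<1$, let $\mathbb P_\theta$ be its law when $C$ is first drawn as

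$$
C=\tfrac12\big(I+\theta\,J_1\otimes\cdots\otimes J_d\big),\qquad
J_i=\begin{pmatrix}0&O_i\\O_i^\top&0\end{pmatrix},
$$

with independent Haar orthogonal matrices $O_i$. This covariance has two separable terms and lies at distance $\theta\sqrt P/2$ from $I/2$. Its partial traces are those of $I/2$.

**Theorem 4.** *Let $d\ge3$ and suppose that $\delta:=2^dN\theta^2D^{(d-2)/2}\le1/2$. Then every polynomial $f$ of degree at most $D$ in the data satisfies*

$$
|\mathbb E_\theta f-\mathbb E_0f|\le2\delta\,(\operatorname{Var}_0f)^{1/2}.
$$

**Remark 2.** For $\theta=\varepsilon/\sqrt N$, separating the two laws thus requires degree of order $\varepsilon^{-4/(d-2)}$. Degree-$D$ polynomials are a common proxy for algorithms with running time $P^D$, up to logarithmic factors in the exponent (Kunisky, Wein and Bandeira, 2019). This correspondence is conjectural, and Theorem 4 is not a lower bound against all algorithms. On that reading, the trade-off in (3.4) is the right one for $d=3$. We do not claim that the exponent $10$ for $d\ge4$ is optimal.

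## 5 Appendices

Appendix A proves Proposition 1. Appendix B gives deterministic bounds for the two algorithms. Appendix C proves the results of Section 4.

### A Proof of the Result in Section 3

Put $p=\lceil\ell\log P\rceil$, so that $p\ge\ell$ and $P^{\ell+1}\le e^{2p}$. For a random matrix or scalar $M$, write

$$
[\![M]\!]=\big(\mathbb E\|M\|_\infty^{2p}\big)^{1/2p}.
$$

A Gaussian matrix *of type $(v,v')$* is $\Gamma=\Lambda^{1/2}\Gamma_0\Lambda'^{1/2}$. Here $\Gamma_0$ has independent standard normal entries, and $\Lambda,\Lambda'$ are diagonal with entries in $[0,1]$ and traces at most $v,v'$. Chevet's inequality and Gaussian concentration (Vershynin, 2018) give

$$
[\![\Gamma]\!]\le c\big(\sqrt v+\sqrt{v'}+\sqrt p\big).\tag{A.1}
$$

#### A.1 Three Moment Inequalities

The first lemma is standard Gaussian decoupling, combined with domination.

**Lemma A.1.** *Let $C\preceq\Sigma$, and let $g_n,g_n'\sim\mathcal N(0,\Sigma)$ be independent. For every seminorm $\Phi$ on $\mathcal S$ and every $q\ge1$,*

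$$
\Big\|\Phi\Big(\sum_n(X_nX_n^\top-C)\Big)\Big\|_{L_q}\le2\,\Big\|\Phi\Big(\sum_ng_ng_n'^\top\Big)\Big\|_{L_q}.
$$

*Proof.* By Jensen's inequality, replacing each $C$ by an independent copy $X_n'X_n'^\top$ can only increase the left side. The vectors $Y_n=(X_n+X_n')/\sqrt2$ and $Y_n'=(X_n-X_n')/\sqrt2$ are independent $\mathcal N(0,C)$, and

$$
X_nX_n^\top-X_n'X_n'^\top=Y_nY_n'^\top+Y_n'Y_n^\top .
$$

The two resulting sums have the same law. Now add independent $\mathcal N(0,\Sigma-C)$ vectors to all the $Y_n$ and $Y_n'$, and apply Jensen's inequality again. ∎

The next lemma reduces a bound for two arrays to a bound for one. Its use of nonnegative Gaussian moments is in the spirit of Pisier (2014).

**Lemma A.2.** *Let $(M_\beta)$ be a finite family of random matrices of the same size, with at most $e^{2p}$ columns. Suppose their entries are polynomials with nonnegative coefficients in independent standard normal variables. If $(M_\beta')$ is an independent copy of the whole family, then*

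$$
\Big[\!\Big[\sum_\beta M_\beta\otimes M_\beta'\Big]\!\Big]\le e^2\,\max_\beta[\![M_\beta]\!]\ \Big[\!\Big[\sum_\beta M_\beta\Big]\!\Big].
$$

*Proof.* For $\boldsymbol\beta=(\beta_1,\dots,\beta_{2p})$, put

$$
f(\boldsymbol\beta)=\mathbb E\operatorname{tr}\big(M_{\beta_1}^\top M_{\beta_2}\cdots M_{\beta_{2p-1}}^\top M_{\beta_{2p}}\big).
$$

Every monomial in independent standard normal variables has nonnegative mean, so $f\ge0$. By Hölder's inequality, $f\le e^{2p}\max_\beta[\![M_\beta]\!]^{2p}$. With $M=\sum_\beta M_\beta$, we also have

$$
\sum_{\boldsymbol\beta}f(\boldsymbol\beta)=\mathbb E\operatorname{tr}(M^\top M)^p\le e^{2p}[\![M]\!]^{2p}.
$$

For $L=\sum_\beta M_\beta\otimes M_\beta'$, independence gives

$$
[\![L]\!]^{2p}\le\mathbb E\operatorname{tr}(L^\top L)^p=\sum_{\boldsymbol\beta}f(\boldsymbol\beta)^2\le\max_{\boldsymbol\beta}f(\boldsymbol\beta)\sum_{\boldsymbol\beta}f(\boldsymbol\beta).\qquad∎
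$$

For a finite family $a=(a_j)$ of matrices, let

$$
\operatorname{col}(a)^2=\Big\|\sum_ja_j^\top a_j\Big\|_\infty,\qquad
\operatorname{row}(a)^2=\Big\|\sum_ja_ja_j^\top\Big\|_\infty .
$$

The third lemma is a weighted rectangular form of an inequality of Haagerup and Thorbjørnsen (1999). The bound on pairings in its proof is due to Buchholz (2001).

**Lemma A.3.** *Let $\Gamma_j$ be i.i.d. of type $(v,v')$ with $v,v'\ge p$, and let the $a_j$ be deterministic. If $M=\sum_j\Gamma_j\otimes a_j$ has at most $e^{2p}$ rows and at most $e^{2p}$ columns, then*

$$
[\![M]\!]\le c\,s(a),\qquad s(a):=\sqrt v\operatorname{col}(a)+\sqrt{v'}\operatorname{row}(a).
$$

*Proof.* By Wick's formula,

$$
\mathbb E\operatorname{tr}(M^\top M)^p=\sum_\pi w(\pi)\operatorname{tr}a(\pi),
$$

where $\pi$ runs over the pairings of $2p$ positions. Here $w(\pi)\ge0$ is the contribution of $\pi$ to $\mathbb E\operatorname{tr}(\Gamma_1^\top\Gamma_1)^p$. The matrix $a(\pi)$ is the sum of $a_{j_1}^\top a_{j_2}\cdots a_{j_{2p-1}}^\top a_{j_{2p}}$ over all index sequences that are constant on the pairs of $\pi$.

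Give each pair an auxiliary tensor factor and read the product from right to left. When a pair first appears, apply $\sum_je_j\otimes a_j^\#$. When it appears again, apply $\sum_je_j^\top\otimes a_j^\#$. Here $a_j^\#$ is $a_j$ or $a_j^\top$, according to the position. This writes $a(\pi)$ as a product of $2p$ operators, each of norm $\operatorname{col}(a)$ or $\operatorname{row}(a)$. Using only the bound on the number of columns, we obtain

$$
[\![M]\!]\le e\,\max\{\operatorname{col}(a),\operatorname{row}(a)\}\,[\![\Gamma_1]\!].\tag{A.2}
$$

By transposition we may assume $v\ge v'$. Let $q=\lceil v/v'\rceil$. Sort the diagonal of $\Lambda$ decreasingly, pad it with zeros, and distribute it cyclically into $q$ lists. Every list is entrywise at most the first, whose sum is at most $1+v/q\le2v'$.

Hence, up to zero rows and a permutation of rows, $\Gamma_j$ has the law of $F\sum_{u\le q}e_u\otimes\Gamma_{ju}$, where $F$ is a fixed contraction and the $\Gamma_{ju}$ are i.i.d. of type $(2v',v')$. The family $(e_u\otimes a_j)_{j,u}$ has column norm $\sqrt q\operatorname{col}(a)$ and row norm $\operatorname{row}(a)$, and the number of columns is unchanged. Apply (A.2) to this family, and use (A.1) and $qv'\le2v$. ∎

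#### A.2 Averaging over Copies

Let $\mathcal E_1,\dots,\mathcal E_4$ be coordinate spaces and $\mathcal F=\mathcal E_3\oplus\mathcal E_4$. Assume that $\mathcal E_1$, $\mathcal E_2$ and $\mathcal F$ have dimension at most $P$. Extend a map $W:\mathcal E_2\otimes\mathcal E_4\to\mathcal E_1\otimes\mathcal E_3$ by zero to a map $\mathcal E_2\otimes\mathcal F\to\mathcal E_1\otimes\mathcal F$. Let

$$
W^{[r]}:\mathcal E_2\otimes\mathcal F^{\otimes\ell}\to\mathcal E_1\otimes\mathcal F^{\otimes\ell}
$$

act as $W$ on the first factor and the $r$th copy of $\mathcal F$, and as the identity on the other copies. Put $\overline W=\ell^{-1}\sum_rW^{[r]}$. All these matrices have at most $e^{2p}$ rows and at most $e^{2p}$ columns.

**Lemma A.4.** *Let $W=\sum_j\Gamma_j\otimes a_j$, where $\Gamma_j:\mathcal E_2\to\mathcal E_1$ and $a_j:\mathcal E_4\to\mathcal E_3$ are as in Lemma A.3. Put $x(a)=\|\sum_ja_j^\top\otimes a_j\|_\infty$. Then*

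$$
[\![\overline W]\!]\le c\Big(\frac{s(a)}{\sqrt\ell}+\sqrt{(v+v')\,x(a)}\Big).
$$

*Proof.* We have $\overline W=\sum_j\Gamma_j\otimes\bar a_j$, where $\bar a_j=\ell^{-1}\sum_ra_j^{[r]}$ and $a_j^{[r]}$ acts on the $r$th copy of $\mathcal F$. The operator $\sum_j(a_j^{[r]})^\top a_j^{[r']}$ has norm $\operatorname{col}(a)^2$ if $r=r'$, and $x(a)$ otherwise. Hence $\operatorname{col}(\bar a)^2\le\operatorname{col}(a)^2/\ell+x(a)$, and likewise for rows. Apply Lemma A.3. ∎

**Lemma A.5.** *Let $U_1,\dots,U_4$ be operators on $\mathcal E_1,\dots,\mathcal E_4$, each the tensor product of some of the variables $A_1,\dots,A_d$. For maps $W_\alpha,W_\alpha'$ as above, consider the polynomial*

$$
f=\sum_\alpha\big\langle U_1\otimes U_3,\ W_\alpha(U_2\otimes U_4)W_\alpha'^\top\big\rangle .
$$

*Every pseudo-expectation of level $\ell$ satisfies $\widetilde{\mathbb E}f\le2\|L\|_\infty$, where*

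$$
L=\frac1\ell\sum_{\alpha,r}W_\alpha^{[r]}\otimes W_\alpha'^{[r]}.
$$

*Proof.* Let $U=(U_3\oplus U_4)/\sqrt2$, a block-diagonal operator on $\mathcal F$. Put $Y_1=U_1\otimes U^{\otimes\ell}$ and $Y_2=U_2\otimes U^{\otimes\ell}$. Their entries have degree at most $d(\ell+1)$. Regard $L$ as the map $Y\mapsto\ell^{-1}\sum_{\alpha,r}W_\alpha^{[r]}Y(W_\alpha'^{[r]})^\top$. Then

$$
\langle Y_1,LY_2\rangle=\tfrac12\,f\,\|U\|_2^{2\ell-2}.
$$

The quantities $\|U\|_2^{2\ell-2}$, $\|Y_1\|_2^2$ and $\|Y_2\|_2^2$ are polynomials in the $\|A_i\|_2^2$, and each equals one when all $\|A_i\|_2^2=1$. By Definition 2,

$$
\widetilde{\mathbb E}\langle Y_1,LY_2\rangle=\tfrac12\widetilde{\mathbb E}f,\qquad
\widetilde{\mathbb E}\|Y_1\|_2^2=\widetilde{\mathbb E}\|Y_2\|_2^2=1 .
$$

The form $\|L\|_\infty(\|Y_1\|_2^2+\|Y_2\|_2^2)-2\langle Y_1,LY_2\rangle$ is positive semi-definite in $(Y_1,Y_2)$, and hence a sum of squares. Apply $\widetilde{\mathbb E}$ to it. ∎

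If $(W_\alpha)$ satisfies the hypothesis of Lemma A.2 and $(W_\alpha')$ is an independent copy, that lemma applied to the family $(W_\alpha^{[r]})_{\alpha,r}$ gives

$$
[\![L]\!]\le e^2\,\max_\alpha[\![W_\alpha]\!]\ \Big[\!\Big[\sum_\alpha\overline{W}_\alpha\Big]\!\Big].\tag{A.3}
$$

#### A.3 Proof of Proposition 1

*Reductions.* Put $t=\varepsilon^{-4}$, so that $t\le\ell\le p$ and $k\ge p^4$. The $k_i$ are only upper bounds, and $k^d\ge t^2k^2$. We may therefore increase them, keeping their maximum $k$, until their product is $\max\{V,t^2k^2\}$. It suffices to prove that

$$
\big[\!\big[\,\|\widehat C_N-C\|_{(\ell)}\big]\!\big]\le c\,\varepsilon\sqrt{V/N}\qquad\text{when }V\ge t^2k^2 .\tag{A.4}
$$

Indeed, $\varepsilon\max\{\sqrt V,tk\}\le\varepsilon\sqrt V+\varepsilon^{-3}k$, and Markov's inequality then gives the proposition with failure probability $e^{-2p}\le P^{-2\ell}$.

The norm $\|\cdot\|_{(\ell)}$ is invariant under orthogonal changes of basis in each factor, so we may take the $\Sigma_i$ diagonal. By Lemma A.1, it remains to show that $T=\sum_ng_ng_n'^\top$ satisfies

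$$
\big[\!\big[\,\|T\|_{(\ell)}\big]\!\big]\le c\,\varepsilon\sqrt{NV}.\tag{A.5}
$$

*Grouping the factors.* Give a group of factors the weight $\prod k_i$, taken over its members. Start with singletons, whose weights are at most $k\le\sqrt V/t$. Merge the two lightest groups as long as the merged weight is at most $\sqrt V/t$.

At least three groups remain, because $(\sqrt V/t)^2<V$. At most four remain: among five or more groups, the two lightest have product at most $V^{2/5}$, and $V^{2/5}\le\sqrt V/t$ since $V\ge t^2k^2\ge t^{10}$.

Denote the final weights by $v_1\ge v_2\ge\cdots$. Let $B_u$ and $\Lambda_u$ be the tensor products of the $A_i$ and of the $\Sigma_i$ over group $u$. Then $\Lambda_u$ is diagonal, with entries in $[0,1]$ and trace at most $v_u$.

*Four groups.* Here $v_3v_4>\sqrt V/t$. Consequently,

$$
v_3\ge\sqrt k\ge p\ge\ell,\qquad v_2v_4\le v_1v_3\le V/(v_3v_4)<t\sqrt V .
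$$

Let $\mathcal E_u$ be the space of group $u$. Reshape $g_n$ and $g_n'$ into matrices $W_n,W_n':\mathcal E_2\otimes\mathcal E_4\to\mathcal E_1\otimes\mathcal E_3$. Then

$$
\langle T,B_1\otimes B_2\otimes B_3\otimes B_4\rangle=\sum_n\big\langle B_1\otimes B_3,\ W_n(B_2\otimes B_4)W_n'^\top\big\rangle ,
$$

so Lemma A.5 gives $\|T\|_{(\ell)}\le2\|L\|_\infty$.

We can write $W_1=\sum_{i,j}\Gamma_{ij}\otimes a_{ij}$, with $\Gamma_{ij}$ i.i.d. of type $(v_1,v_2)$ and $a_{ij}=\Lambda_3^{1/2}e_ie_j^\top\Lambda_4^{1/2}$. Here $\operatorname{col}(a)^2\le v_3$ and $\operatorname{row}(a)^2\le v_4$. Also $x(a)\le1$, because $\sum_{i,j}a_{ij}^\top\otimes a_{ij}$ is the swap of two tensor factors composed with a diagonal contraction. Lemmas A.3 and A.4, together with $v_3\ge\ell$, give

$$
[\![W_1]\!]\le c\sqrt{v_1v_3},\qquad[\![\overline{W}_1]\!]\le c\sqrt{v_1v_3/\ell}.
$$

Since $\sum_n\overline W_n$ has the law of $\sqrt N\,\overline W_1$, (A.3) yields

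$$
[\![L]\!]\le c\sqrt{N/\ell}\ v_1v_3\le c\,t\,\ell^{-1/2}\sqrt{NV}.
$$

This case occurs only for $d\ge4$, where $t\ell^{-1/2}\le\varepsilon$. Thus (A.5) holds.

*Three groups.* Here $v_2^2\ge V/v_1\ge\sqrt V\ge k$, so $v_1\ge v_2\ge p$. Let $\mathcal E_1,\mathcal E_2$ be the spaces of groups 1 and 2, and set $\mathcal E_3=\mathcal E_2$ and $\mathcal E_4=\mathcal E_1$. For an array $g$, let $g^{(j)}:\mathcal E_2\to\mathcal E_1$ be its $j$th slice along group 3. Define the bilinear map

$$
W(g,h)=\sum_jg^{(j)}\otimes h^{(j)\top}.
$$

We have $\langle T,B_1\otimes B_2\otimes B_3\rangle=\langle B_3,y\rangle$, where

$$
y_{jj'}=\sum_n\big\langle B_1,\ g_n^{(j)}B_2\,g_n'^{(j')\top}\big\rangle=\sum_m\big\langle B_2,\ g_m^{(j)\top}B_1\,g_m'^{(j')}\big\rangle .
$$

Multiplying these two expressions and summing over $j,j'$ gives

$$
\|y\|_2^2=\sum_{n,m}\big\langle B_1\otimes B_2,\ W(g_n,g_m)\,(B_2\otimes B_1)\,W(g_n',g_m')^\top\big\rangle .
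$$

By the Cauchy–Schwarz inequality, $(\widetilde{\mathbb E}\langle B_3,y\rangle)^2\le\widetilde{\mathbb E}\|y\|_2^2$. Lemma A.5 with $\alpha=(n,m)$ therefore gives

$$
\|T\|_{(\ell)}^2\le2\|L\|_\infty .\tag{A.6}
$$

Let $g,h\sim\mathcal N(0,\Sigma)$ be independent, and let $\mu_j$ be the diagonal entries of $\Lambda_3$. Then $W(g,h)=\sum_j\Gamma_j\otimes a_j$. Here the $\Gamma_j$ are i.i.d. of type $(v_1,v_2)$ and independent of $a_j=\sqrt{\mu_j}\,h^{(j)\top}$.

Since $\mu_j\le1$, $\operatorname{col}(a)$ is at most the norm of $h$ reshaped into a Gaussian matrix of type $(v_1,v_2v_3)$. Similarly, $\operatorname{row}(a)$ is at most the norm of a Gaussian matrix of type $(v_2,v_1v_3)$. By (A.1),

$$
[\![s(a)]\!]\le c\big(v_1+v_2+\sqrt V\big)\le c\sqrt V .
$$

Lemma A.3, applied conditionally on $h$, gives $[\![W(g,h)]\!]\le c\sqrt V$.

The mean $\mathbb E\,W(g,g)$ is $\operatorname{tr}\Lambda_3$ times a swap composed with a diagonal contraction. Its norm is thus at most $v_3\le\sqrt V/t$, and so is that of $\mathbb E\,\overline W(g,g)$. Lemma A.1 with $C=\Sigma$ now gives

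$$
[\![W(g,g)]\!]\le v_3+2[\![W(g,h)]\!]\le c\sqrt V .\tag{A.7}
$$

Next, $x(a)=\|W(h^*,h^*)\|_\infty$, where $h^*$ has slices $\sqrt{\mu_j}\,h^{(j)}$. The array $h^*$ has covariance $\Lambda_1\otimes\Lambda_2\otimes\Lambda_3^2$, which satisfies the same bounds as $\Sigma$. Hence (A.7) gives $[\![x(a)]\!]\le c\sqrt V$. By Lemma A.4, again conditionally on $h$,

$$
[\![\overline W(g,h)]\!]\le c\Big(\sqrt{V/\ell}+\big(v_1\sqrt V\big)^{1/2}\Big)\le c\sqrt{V/t}.
$$

As in (A.7), it follows that $[\![\overline W(g,g)]\!]\le c\sqrt{V/t}$.

Finally, $\sum_{n,m}\overline W(g_n,g_m)=\overline W(\sum_ng_n,\sum_ng_n)$ has the law of $N\,\overline W(g,g)$. So (A.3) gives $[\![L]\!]\le cNV/\sqrt t=c\,\varepsilon^2NV$. Together with (A.6), this proves (A.5). ∎

**Remark A.1.** Gaussianity enters Theorems 1 and 2 only through Lemma A.1. Suppose instead that $X_n=\sum_j\xi_{nj}l_j$, where $\sum_jl_jl_j^\top=C$ and the $\xi_{nj}$ are independent, standardised and $\kappa$-sub-Gaussian. The lemma then holds with $c\kappa^2$ in place of $2$, so it suffices to enlarge $\lambda$ and the constants accordingly.

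To see this, treat the terms with $j\ne j'$ and $j=j'$ separately. Decoupling (Vershynin, 2018, Section 6.1), symmetrisation and comparison of tails (Ledoux and Talagrand, 1991, Lemma 4.6) replace $\xi_{nj}\xi_{nj'}-\mathbf 1_{j=j'}$ by $\gamma_{nj}\gamma'_{nj'}$ in each part, with independent standard normal $\gamma,\gamma'$. The diagonal part of the resulting Gaussian sum is the average of the full sum over simultaneous sign changes of $\gamma_{nj}$ and $\gamma_{nj}'$. Both parts are therefore controlled by the full sum.

### B Perturbation Bounds

**Lemma B.1.** *Suppose that $C\in\mathcal C$, and put $\rho=2(1+\sqrt d)(2R)^{(d-1)/2}\lambda$. The iterates of Algorithm 1 satisfy*

$$
\|H_j-C\|_2\le b_R(C)+\max\{2\rho,\ 2^{-j}\|C\|_2\}.
$$

*Proof.* Let $G\in\mathcal T_R$ attain $b=b_R(C)$. Write $G_j=\Pi_RH_j$ and $h_j=\|H_j-C\|_2$. By (3.2),

$$
\|G-G_j\|_2\le(1+\sqrt d)\|H_j-G\|_2\le(1+\sqrt d)(h_j+b).
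$$

Since $H_{j+1}$ is the projection of $G_j$ onto a convex set containing $C$, we have $\langle G_j-H_{j+1},C-H_{j+1}\rangle\le0$. Moreover, $\|C-H_{j+1}\|_{\rm sep}\le2\lambda$ and $G-G_j\in\mathcal T_{2R}$. By (3.1),

$$
h_{j+1}^2\le\langle C-G,C-H_{j+1}\rangle+\langle G-G_j,C-H_{j+1}\rangle\le b\,h_{j+1}+\rho\,(h_j+b).
$$

For $u_j=\max\{h_j-b,0\}$, this gives $u_{j+1}(u_{j+1}+b)\le\rho(u_j+2b)$. If $u_{j+1}>2\rho$, it follows that $u_{j+1}\le u_j/2$. Hence $u_{j+1}\le\max\{2\rho,u_j/2\}$ in all cases, and $u_0\le\|C\|_2$. ∎

**Lemma B.2.** *Let $G\in\mathcal T_R$ have ranks $R_i$ and smallest nonzero score $\sigma$. Let $Q_i^*$ project onto the range of $G_{(i)}$, and put*

$$
E=\widehat C_N-G,\qquad\zeta=(2R)^{(d-1)/2}\|E\|_{\rm sep},\qquad\xi=\max_i\|E_{(i)}Q_{-i}^*\|_\infty .
$$

*If $\sigma\ge16d\zeta$ and $\sigma\ge4d\|\widehat C-G\|_2$, then after $m\ge1$ iterations Algorithm 2 satisfies*

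$$
\|\widetilde C-G\|_2\le c\sqrt R\,(\xi+2^{-m}\zeta).
$$

*Proof.* We use the following elementary fact. Let $S$ have rank $r$ and range projection $Q^*$, and let $Q$ project onto the $r$ leading left singular vectors of $S+F$. Then

$$
\|(I-Q)S\|_\infty\le\sigma_{r+1}(S+F)+\|F\|_\infty\le2\|F\|_\infty,\qquad
\|Q-Q^*\|_\infty\le\frac{2\|F\|_\infty}{\sigma_r(S)}.\tag{B.1}
$$

The second bound follows from the first, because $\|Q-Q^*\|_\infty=\|(I-Q)Q^*\|_\infty$ for projections of equal rank.

Let $Q_i^j$ be the projections after $j$ iterations, and $\delta_j=\max_i\|Q_i^j-Q_i^*\|_\infty$. By (B.1), $\delta_0\le1/(2d)$.

Suppose that $\delta_j\le1/(2d)$, so that $\|Q_{-i}^j-Q_{-i}^*\|_\infty\le d\delta_j\le1/2$. The range of $G_{(i)}^\top$ lies in that of $Q_{-i}^*$. Hence $S=G_{(i)}Q_{-i}^j$ satisfies

$$
\|S^\top A\|_2\ge\tfrac12\|G_{(i)}^\top A\|_2\qquad\text{for all }A\in\mathcal S_i .\tag{B.2}
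$$

Thus $S$ has the same range as $G_{(i)}$, and $\sigma_{R_i}(S)\ge\sigma/2$.

For unit $A$ and $B$, the operators $A\otimes Q_{-i}^*B$ and $A\otimes(Q_{-i}^j-Q_{-i}^*)B$ lie in $\mathcal T_{2R}$. So (3.1) gives $\xi\le\zeta$ and

$$
\|E_{(i)}Q_{-i}^j\|_\infty\le\xi+d\zeta\delta_j .
$$

By (B.1), $\delta_{j+1}\le4\xi/\sigma+\delta_j/4\le1/(2d)$. Induction now gives $\delta_j\le8\xi/\sigma+2^{-j}/(2d)$, and therefore

$$
\|E_{(i)}Q_{-i}^j\|_\infty\le2\xi+2^{-j}\zeta\qquad\text{for all }i,j .\tag{B.3}
$$

Finally, telescoping gives

$$
\|\widetilde C-G\|_2\le\|Q_1^mE_{(1)}Q_{-1}^m\|_2+\sum_i\|(I-Q_i^m)G_{(i)}\|_2 .
$$

Each map on the right has rank at most $R$. By (B.2) and (B.1), $\|(I-Q_i^m)G_{(i)}\|_\infty\le4\|E_{(i)}Q_{-i}^{m-1}\|_\infty$. Now apply (B.3). ∎

### C Proofs of the Results in Section 4

#### C.1 Upper Bounds

*Proof of Theorem 1.* On $\Omega$ we have $C\in\mathcal C$. At the last iteration of Algorithm 1, $2^{-j}\|C\|_2\le\varepsilon\sqrt{V/N}\le\lambda$. Lemma B.1 gives the bound for $\widehat C$. By (3.2),

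$$
\|\Pi_R\widehat C-C\|_2\le(1+\sqrt d)\|\widehat C-C\|_2+\sqrt d\,b_R(C),
$$

which gives the second claim. ∎

*Proof of Corollary 1.* Take $k_i=K_i$, and fix $\varepsilon$ so small that $cR^{(d-1)/2}\varepsilon\le\eta/2$. Since $P\le K^d$, the condition on $k$ in Theorem 1 holds eventually. Also $\varepsilon^{-3}K/\sqrt N=o(\sqrt P)$, which proves (4.1). The converse follows from Theorem 3 along a subsequence on which $NP/K^2$ is bounded, because $b_R(C)=0$ for separable $C$. ∎

*Proof of Theorem 2.* On $\Omega$ we have $\|\widehat C_N-G\|_{\rm sep}\le b+\lambda$. Theorem 1 gives $\|\widehat C-G\|_2\le2b+c_R\lambda$. So Lemma B.2 applies if the constant in the assumption on the scores is large enough.

Since $\sqrt V\le k^{d/2}$ and $\varepsilon^{-3}\le k$, we have $2^{-m}\lambda\le c/\sqrt N$ for $m=\lceil d\log_2k\rceil$. With $Z=\widehat C_N-C$, it follows that on $\Omega$,

$$
\|\widetilde C-C\|_2\le c_R\Big(b+N^{-1/2}+\max_i\|Z_{(i)}Q_{-i}^*\|_2\Big).
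$$

Let $B\in\mathcal S_{-i}$ be a fixed unit element, and put $\Sigma_{-i}=\bigotimes_{j\ne i}\Sigma_j$. Lemma A.1 and independence give

$$
\mathbb E\|Z_{(i)}B\|_2^2\le\frac4N\,\mathbb E\|(gg'^\top)_{(i)}B\|_2^2
=\frac4N(\operatorname{tr}\Sigma_i)^2\,\|\Sigma_{-i}^{1/2}B\,\Sigma_{-i}^{1/2}\|_2^2\le\frac{4k^2}N .
$$

The projection $Q_{-i}^*$ is deterministic and has rank at most $R^{d-1}$. Summing over an orthonormal basis of its range, and over $i$, completes the proof. ∎

*Proof of Corollary 2.* Apply Theorem 2 with $G=C$, $k_i=K$, and $\varepsilon$ a sufficiently small multiple of $\theta$. The condition on the scores holds for large $K$, because $K=o(\sqrt P)$. The error is $O_{\mathbb P}(K)$, while $\|C\|_2\ge\theta K^{d/2}$. ∎

#### C.2 Lower Bounds

*Proof of Theorem 3.* Suppose that $K_1=K$. For large $K$, at least half of the symmetric $K\times K$ sign matrices $S$ satisfy $\|S\|_\infty\le3\sqrt K$. By Hoeffding's inequality, the proportion of sign matrices within Hilbert–Schmidt distance $K$ of a given one is at most $e^{-cK^2}$. A greedy choice therefore gives $e^{cK^2}$ matrices that satisfy the norm bound and have pairwise distances between $K$ and $2K$.

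For $\gamma\le1/12$, put

$$
C_S=\big(\tfrac12I+\gamma K^{-1/2}S\big)\otimes I\otimes\cdots\otimes I .
$$

These covariances have spectra in $[1/4,3/4]$, and their pairwise distances lie between $\gamma\sqrt P$ and $2\gamma\sqrt P$. The Kullback–Leibler divergence between the laws of the samples is at most $cN\|C_S-C_{S'}\|_2^2\le cN\gamma^2P$. Take $\gamma$ to be a small multiple of $\min\{1,K/\sqrt{NP}\}$ and apply Fano's inequality. ∎

*Proof of Theorem 4.* Rescale the data so that $\mathbb P_0$ is standard normal. We begin with the Hermite calculation for Gaussian covariance models, as in Bandeira, Kunisky and Wein (2020).

Let $L_M$ be the density of $\mathcal N(0,I+M)$ with respect to $\mathcal N(0,I)$. Its Hermite coefficients have generating function $\exp(u^\top Mu/2)$. Those of odd order vanish, and those of order $2j$ are homogeneous polynomials of degree $j$ in $M$. For small $M$ and $M'$, direct integration gives $\mathbb E_0L_ML_{M'}=\det(I-MM')^{-1/2}$. Comparing homogeneous parts and using the Cauchy–Schwarz inequality, we obtain

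$$
(\mathbb E_\theta f-\mathbb E_0f)^2\le\operatorname{Var}_0f\sum_{1\le j\le D/2}\alpha_j .
$$

Here $\alpha_j$ is the expected coefficient of $z^j$ in $\det(I-z\theta^2JJ')^{-N/2}$, and $J,J'$ are independent copies of $J_1\otimes\cdots\otimes J_d$.

We have $\operatorname{tr}(JJ')^m=2^d\prod_i\operatorname{tr}(O_iO_i'^\top)^m$, and the matrices $O_iO_i'^\top$ are independent and Haar distributed. Write the determinant as an exponential of traces and expand over permutations. This gives

$$
\alpha_j=\frac{\theta^{2j}}{j!}\sum_{\pi\in\mathfrak S_j}(2^{d-1}N)^{\#\text{cycles}(\pi)}\prod_{i=1}^d\chi_i(\pi),\qquad
\chi_i(\pi)=\mathbb E\operatorname{tr}\big(\pi\,O_i^{\otimes j}\big),
$$

where $\pi$ permutes the $j$ tensor factors.

The function $\chi_i$ is the character of $\mathfrak S_j$ on the orthogonally invariant tensors of order $j$. This space is zero for odd $j$. For even $j$, it is spanned by the tensors associated with perfect matchings (Weyl, 1939), so it is a quotient of the permutation representation on matchings.

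Consequently $|\chi_i|\le(j-1)!!\le j^{j/2}$. Moreover, $(j!)^{-1}\sum_\pi\chi_i(\pi)^2$ is at most the number of orbits of $\mathfrak S_j$ on ordered pairs of matchings. That is the number of partitions of $j/2$, which is at most $2^j$. Apply the Cauchy–Schwarz inequality to $\chi_1\chi_2$, and bound the other characters uniformly:

$$
\alpha_j\le\big(2^{d-1}N\theta^2\big)^j\,j^{\,j(d-2)/2}\,2^j\le\delta^j .
$$

The sum over even $j\ge2$ is at most $\delta^2/(1-\delta^2)\le4\delta^2$. ∎

## References

Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *Proceedings of ITCS*.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *Proceedings of COLT*.

Bhattiprolu, V., Guruswami, V. and Lee, E. (2017). Sum-of-squares certificates for maxima of random tensors on the sphere. *Proceedings of APPROX/RANDOM*.

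Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. *Mathematische Annalen* 319, 1–16.

De Lathauwer, L., De Moor, B. and Vandewalle, J. (2000). A multilinear singular value decomposition. *SIAM Journal on Matrix Analysis and Applications* 21, 1253–1278.

Doherty, A. C., Parrilo, P. A. and Spedalieri, F. M. (2004). Complete family of separability criteria. *Physical Review A* 69, 022308.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Haagerup, U. and Thorbjørnsen, S. (1999). Random matrices and K-theory for exact C\*-algebras. *Documenta Mathematica* 4, 341–450.

He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

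Hillar, C. J. and Lim, L.-H. (2013). Most tensor problems are NP-hard. *Journal of the ACM* 60, article 45.

Hopkins, S. B., Shi, J. and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. *Proceedings of COLT*.

Kothari, P. K. and Xu, J. (2025). Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Lancien, C. (2016). k-extendibility of high-dimensional bipartite quantum states. *Random Matrices: Theory and Applications* 5, 1650011.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, Z. (2025). A smooth computational transition in tensor PCA. arXiv preprint.

Masak, T., Sarkar, S. and Panaretos, V. M. (2020). Separable expansions for covariance estimation. arXiv:2007.12175.

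McCormack, A. and Hoff, P. (2023). Information geometry and asymptotics for Kronecker covariances. arXiv:2308.02260.

Patarusau, A., Puchkin, N., Rakhuba, M. and Noskov, F. (2025). Dimension-free bounds for covariance estimation with tensor-train structure. arXiv:2510.08174.

Pisier, G. (2014). Random matrices and subexponential operator spaces. *Israel Journal of Mathematics* 203, 223–273.

Puchkin, N. and Rakhuba, M. (2024). Dimension-free structured covariance estimation. arXiv:2402.10032.

Tsiligkaridis, T. and Hero, A. O. (2013). Covariance estimation in high dimensions via Kronecker product expansions. *IEEE Transactions on Signal Processing* 61, 5347–5360.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wein, A. S., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. *Proceedings of FOCS*.

Weyl, H. (1939). *The Classical Groups*. Princeton University Press.

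Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Transactions on Information Theory* 64, 7311–7338.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Annals of Statistics* 42, 532–562.
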